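\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigo}{\mathcal{O}}

\title{Dimension-Free Entanglement Tradeoffs for Learning and Testing\\ Linear Families of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomography and certification of $d$-dimensional states reach essentially their optimal copy complexity once $d^2$ copies can be measured jointly, however high the precision. We show that this is a special case of a law in which the Hilbert space dimension plays no role. Suppose the unknown state belongs to a known family whose affine hull has dimension $m$, with no assumption on rank, spectrum or symmetry. Then repeating a fixed measurement on at most $m$ copies suffices to learn the state to trace-norm error $\eps$ with $\bigo(m/\eps^2)$ copies, and to certify it with $\bigo(\sqrt m/\eps^2)$ copies.

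We also determine the whole tradeoff, up to constant factors and in the worst case over such families. For measurements on $t\ge2$ copies and every $\eps\le1/800$, learning takes $\Theta(\max\{m,m^2/t\}/\eps^2)$ copies, with or without adaptivity. Certification takes
\[
\Theta\Bigl(\max\Bigl\{\frac{\sqrt m}{\eps^2},\ \min\Bigl\{\frac{m}{\sqrt t\,\eps^2},\frac{m}{t\eps^4}\Bigr\}\Bigr\}\Bigr)
\]
copies with shared randomness or adaptivity. With fixed measurements, $m^{3/2}/t$ replaces $m/\sqrt t$. The upper bounds at $t=m$ extend to compact regular $m$-parameter families, including Gibbs states of nonlocal Hamiltonians at any temperature, once $\eps$ is below a family-dependent threshold.

The algorithms use no representation theory. They weakly measure $m$ noncommuting observables at once and cancel the resulting disturbance against a conjugated reference state.
\end{abstract}

\section{Introduction}

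The sample-optimal algorithms for learning and testing mixed states measure many copies jointly. In their original form they measure all copies at once \cite{OW16,HHJ16,BOW19}, so the size of the measurement grows like $1/\eps^2$ with the precision. This growth is now known to be avoidable. With measurements on $t$ copies at a time, tomography takes $\Theta(\max\{d^2,d^3/\sqrt t\}/\eps^2)$ copies \cite{CLL24,PSW25,PSTW25,KLMR26}, so $t=d^2$ is enough. Wadhwa and Chen \cite{WC26} showed that $t=d^2$ also gives the optimal certification rate $d/\eps^2$, up to logarithms. They proved that non-adaptive testers need batches of this order at high precision, and they pointed out the coincidence that the two tasks have the same entanglement cost.

These results concern a completely unknown state. For a many-body system both the rates and the threshold $d^2$ are then exponentially large, and high-precision inference is feasible only because the state is known to lie in a small family. It may be a mixture of known states, a logical state passed through a known noisy encoder, or a state with a known sparse Pauli support. The algorithms above do not exploit such a promise. They rest on Schur--Weyl duality, hence on the unitary symmetry of the set of all states, and a general family has no symmetry. Nor need it live on a small subsystem: a family with $m$ parameters can generate a full matrix algebra on $2^{m/2}$ dimensions. So we ask:
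\begin{center}
\emph{Is the entanglement cost of high-precision inference bounded by the number of unknown parameters, whatever the dimension?}
\end{center}
We prove that it is for all linearly parametrized families, and we find the worst-case price of every smaller batch size.

\subsection{Our results}

The \emph{linear dimension} of a set $\F$ of states on $\C^d$ is the dimension of its affine hull. The set of all states has linear dimension $d^2-1$. Mixtures of $m+1$ known states, and states supported on $m$ known non-identity Pauli strings, have linear dimension at most $m$. The outputs of a known channel with $r$-dimensional input have linear dimension at most $r^2-1$.

Throughout, $\F$ is known, the unknown state is promised to lie in $\F$, errors are in trace norm, and the success probability is $2/3$. The measurement models are defined in Section~\ref{sec:prelim}. All implicit constants are absolute, and in particular independent of $d$ and $\F$.

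\begin{theorem}[Certification]\label{thm:cert}
Let $m\ge1$, $t\ge2$ and $0<\eps\le1$. In every family of linear dimension $m$, every hypothesis state can be $\eps$-certified by $t$-copy measurements using
\begin{align}
&\bigo\Bigl(\max\Bigl\{\frac{\sqrt m}{\eps^2},\min\Bigl\{\frac{m^{3/2}}{t\eps^2},\frac m{t\eps^4}\Bigr\}\Bigr\}\Bigr)&&\text{copies with fixed measurements,}\label{eq:fixed}\\
&\bigo\Bigl(\max\Bigl\{\frac{\sqrt m}{\eps^2},\min\Bigl\{\frac{m}{\sqrt t\,\eps^2},\frac m{t\eps^4}\Bigr\}\Bigr\}\Bigr)&&\text{copies with shared randomness.}\label{eq:shared}
\end{align}
For every $m$ there are a family of linear dimension $m$ and a hypothesis state for which both bounds are optimal for all $t$ and all $\eps\le1/800$. The lower bound matching \eqref{eq:fixed} allows private randomness, and the one matching \eqref{eq:shared} allows full adaptivity. For $t=1$ the same statements hold with the term $m/(t\eps^4)$ deleted.
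\end{theorem}

\begin{theorem}[Learning]\label{thm:learn}
Let $m,t\ge1$ and $0<\eps\le1$. Every family of linear dimension $m$ can be learned to error $\eps$ by fixed $t$-copy measurements using
\begin{equation}
\bigo\Bigl(\max\Bigl\{\frac m{\eps^2},\frac{m^2}{t\eps^2}\Bigr\}\Bigr)
\end{equation}
copies. For every $m$ there is a family of linear dimension $m$ for which this is optimal for all $t$ and all $\eps\le1/800$, even with adaptive measurements.
\end{theorem}

In the worst case, then, the batch size needed to match fully entangled measurements is $\Theta(m)$ for learning and $\Theta(\min\{m,\sqrt m/\eps^2\})$ for certification. The common threshold $d^2$ observed in \cite{WC26} is the number of parameters of a density matrix. Taking $m=d^2-1$ recovers both known sufficiency results at $t=d^2$, and gives certification in $\bigo(d/\eps^2)$ copies without the logarithmic factors of \cite{WC26}.

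The behavior below the threshold is not universal. For the set of all states, the earlier algorithms pay an overhead of only about $\sqrt{m/t}$, which is better than ours for fixed measurements. Our lower bounds show that learning a general family costs a factor $m/t$.

The learning algorithm comes from an exactly unbiased estimator, a dimension-free counterpart of those in \cite{PSW25,PSTW25}.

\begin{theorem}[Unbiased estimation]\label{thm:unbiased}
Let $\F$ have linear dimension $m$. There is a Euclidean norm $\|\cdot\|_\star\ge\|\cdot\|_1$ on $\operatorname{span}(\F-\F)$ with the following property. For every $t\ge1$, some $t$-copy POVM outputs $\hat\rho$ in the affine hull of $\F$ such that, for all $\rho\in\F$,
\[
\E\hat\rho=\rho,\qquad \E\|\hat\rho-\rho\|_\star^2=\bigo\Bigl(\frac mt+\frac{m^2}{t^2}\Bigr).
\]
\end{theorem}

At sufficiently high precision, linearity can be dropped. Call $\{\rho(x):x\in K\}$ a \emph{compact regular family} if $K\subset\R^m$ is compact and $\rho(\cdot)$ is an injective, state-valued $C^1$ map on a neighborhood of $K$ with everywhere injective derivative. An example is the Gibbs family $\rho(x)\propto\exp(-\sum_jx_jH_j)$, for any compact $K$ and any Hermitian $H_j$ such that $I,H_1,\dots,H_m$ are linearly independent.

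\begin{corollary}[Curved families]\label{cor:smooth}
For every compact regular family with $m$ parameters there is an $\eps_0>0$, depending on the family, such that the following holds for $\eps\le\eps_0$. With $m$-copy measurements, any member can be certified using $\bigo(\sqrt m/\eps^2)$ copies, and the family can be learned using $\bigo(m/\eps^2)$ copies. The tester uses fixed measurements and the learner adapts once.
\end{corollary}

\subsection{Technical overview}

\subsubsection{Upper bounds}

\paragraph{Choosing the observables:} A full-rank state $\sigma$ defines a quantum Fisher inner product on the directions of the family, and its norm dominates the trace norm. Orthonormal coordinates are read off by observables $L_1,\dots,L_m$. For a suitable $\sigma$ one has $\sum_jL_j^2\preceq\bigo(m)I$. This is a change of density in the spirit of \cite{KW60,Lew78,TJ80}. If the $L_j$ commuted, measuring them on each copy would solve both problems.

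\paragraph{Measuring them together:} We use a pointer measurement in the style of Arthurs and Kelly \cite{AK65}. A pointer with position $w\in\R^m$, of spread $s$ in each coordinate, applies $\exp(i\sum_jw_jL_j)$ to every copy. We then measure its momentum. Each copy is disturbed by about $s^2m$, and each coordinate is read with added variance about $1/(st)^2$. For $s^2\approx1/m$ this added variance is $m/t^2$, which meets the sampling variance $1/t$ at $t=m$.

\paragraph{Cancelling the back-action:} All copies see the same $w$, so the disturbance shifts their means coherently and does not average out over the batch. We therefore couple the pointer also to $t$ conjugated copies of a known state $\nu$, as in back-action evasion \cite{TC12}. What remains of the shift is linear in $\rho-\nu$. A tester takes $\nu$ to be its hypothesis. A learner takes $\nu$ to be its current estimate and iterates.

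\paragraph{The main estimate:} We must show that the remaining shift is a small multiple of the length of $\rho-\nu$. A direct use of Cauchy--Schwarz loses a factor $m$ in the squared length, and Bessel's inequality is unavailable because the rotation moves $\sigma$. We expand the rotation to all orders, apply Wick's formula, and use Bessel's inequality at one position of each resulting word. This works if $\sigma$ dominates all the states that such words produce from it. The words themselves depend on $\sigma$, so we obtain $\sigma$ as a fixed point.

\subsubsection{Lower bounds}

The hard family is spanned by $m$ anticommuting observables. On this family the Fisher information of any $t$-copy measurement has trace $\bigo(t^2)$, which gives the learning bound by the method of \cite{ALPC19,KLMR26}. For testing we avoid the linearization of \cite{WC26}, which requires very small $\eps$. For fixed measurements we compare the nonlinear terms in the order of positive semidefinite kernels. For adaptive measurements we truncate the posterior density, and then bound the progress in each round by Gaussian hypercontractivity.

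\subsection{Discussion}

\paragraph{A tradeoff for each family?} Our optimality claims are worst-case over families of a given dimension. For learning, the overhead of $t$-copy measurements is $1$ for commuting families, $\sqrt{m/t}$ for the set of all states, and $m/t$ for anticommuting families. We do not know a parameter that interpolates between these cases.

\paragraph{Efficient measurements?} We count copies and batch size only. Our measurements use ancillas, namely $\bigo(m)$ oscillators and $t$ copies of a known state, and we find $\sigma$ by Brouwer's theorem. We make no claim about running time.

\paragraph{Uniform bounds for curved families?} The threshold $\eps_0$ in Corollary~\ref{cor:smooth} comes from compactness and may depend on $d$. It would be useful to know when it is inverse polynomial in $m$.

\subsection{Related work}

\paragraph{Limited entanglement:} The tomography tradeoff was introduced in \cite{CLL24}, with the tight upper bound in \cite{PSW25,PSTW25} and the tight lower bound in \cite{KLMR26}. Low-rank states are treated in \cite{NZ26}. Single-copy certification is characterized in \cite{CHLL22,LA24}. Our starting point is \cite{WC26}, from which we take the plan of testing through inner products of unbiased estimates. Their tester also runs its estimator on the hypothesis state and subtracts classically, whereas our subtraction is coherent. Our $m/(t\eps^4)$ tester generalizes the batched tester of \cite{BOW19} described in \cite[Appendix A]{WC26}. For families defined by a group symmetry, optimal learning with unrestricted measurements is studied in \cite{YOPG26}.

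\paragraph{Quantum metrology:} Collective measurements attain the Holevo bound for a fixed model as the number of copies tends to infinity \cite{YFG13}. Tsang \cite{Tsa26} proposed doing so with bosonic ancillas, and the speed of such convergence is studied in \cite{CMS26}. Das et al.\ \cite{DCS24} discuss the largest possible collective advantage for a given number of parameters. Chen, Gong and Zhou \cite{CGZ26} show that $t$-copy measurements gain at most a factor $\bigo(t)$ in high-precision estimation. Sinha \cite{Sin25} uses weak collective measurements for dimension-independent shadow tomography. We know of no earlier result that gives the rates $m/\eps^2$ and $\sqrt m/\eps^2$ for arbitrary linear families with a batch size independent of both $d$ and $\eps$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:est} constructs the basic estimator. Sections~\ref{sec:cert} and~\ref{sec:learn} contain the upper bounds for certification and learning, followed by Corollary~\ref{cor:smooth}. The lower bounds are in Section~\ref{sec:lower}.

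\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for Schatten norms, $\langle X,Y\rangle=\tr(X^\dagger Y)$, and $\bar X$ for the entrywise conjugate.

\begin{definition}
To \emph{learn} $\F$ to error $\eps$ is to output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\eps$, given copies of $\rho\in\F$. To \emph{$\eps$-certify} a known $\rho_0\in\F$ is to distinguish $\rho=\rho_0$ from $\|\rho-\rho_0\|_1\ge\eps$, given copies of $\rho\in\F$.
\end{definition}

A protocol with \emph{$t$-copy measurements} applies arbitrary POVMs to successive batches of at most $t$ fresh copies and keeps only classical information between batches. Its copy complexity $N$ bounds the total number of copies on every run. The measurements are \emph{fixed} if they are chosen in advance. They use \emph{shared randomness} if they depend on a common random seed, and they are \emph{adaptive} if they also depend on earlier outcomes. With \emph{private randomness}, the batch sizes are fixed and the POVMs are drawn independently. This reduces to the fixed case by appending each seed to its outcome. We write sums over outcomes, to be read as integrals for continuous POVMs.

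\subsection{Fisher coordinates}

Let $V$ be an $m$-dimensional real space of traceless Hermitian matrices, and let $\sigma$ be a full-rank state. For $\Delta\in V$, let $L(\Delta)$ be the Hermitian solution of $\Delta=(\sigma L+L\sigma)/2$. Choose a basis $\Delta_1,\dots,\Delta_m$ of $V$ that is orthonormal for the inner product $\tr(\Delta L(\Delta'))=\Real\tr(\sigma L(\Delta)L(\Delta'))$. Put
\[
L_j=L(\Delta_j),\quad \Delta_u=\sum_ju_j\Delta_j,\quad L_u=\sum_ju_jL_j,\quad Q=\sum_jL_j^2,\quad\kappa=\|Q\|_\infty,\quad\psi=\sigma^{1/2}.
\]
For $u,u'\in\R^m$ and Hermitian $X$, the definitions and H\"older's inequality give
\begin{equation}\label{eq:coords}
\tr(\Delta_uL_{u'})=u\cdot u',\qquad\tr(\Delta_uX)=\Real\langle L_u\psi,X\psi\rangle,\qquad\|\Delta_u\|_1\le\|L_u\psi\|_2=|u|.
\end{equation}
In particular $\tr(\sigma Q)=m\le\kappa$.

\begin{fact}[Bessel's inequality]\label{fact:bessel}
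If $(\xi_e)$ and $(\eta_e)$ are finite families of matrices with $\sum_e\xi_e\xi_e^\dagger\preceq c\sigma$, then $\sum_j|\sum_e\langle\eta_e,L_j\xi_e\rangle|^2\le2c\sum_e\|\eta_e\|_2^2$.
\end{fact}
\begin{proof}
For $z=u+iu'\in\C^m$ we have $\sum_e\|L_z\xi_e\|_2^2\le c\|L_z\psi\|_2^2\le c(|u|+|u'|)^2\le2c|z|^2$. So the map $z\mapsto(L_z\xi_e)_e$ has squared norm at most $2c$, and so does its adjoint.
\end{proof}

\subsection{Words and partial matchings}

Let $B_j=L_j/\sqrt\kappa$, so that $\sum_jB_j^2\preceq I$. Let $\pi$ be a partial matching of $[n]$, and let $J$ assign an index in $[m]$ to each unmatched position. Define
\[
B_\pi(J)=\sum B_{j_n}\cdots B_{j_1},\qquad\sigma_\pi=\sum_JB_\pi(J)\,\sigma B_\pi(J)^\dagger,
\]
where the first sum runs over the sequences $(j_1,\dots,j_n)$ that extend $J$ and are constant on matched pairs. There are at most $2^n\sqrt{n!}$ partial matchings of $[n]$, since $(k-1)!!\le\sqrt{k!}$ for even $k$. The next lemma is a form of the pairing estimate used for operator Khintchine inequalities \cite{Buc01}.

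\begin{lemma}\label{lem:words}
$\sum_JB_\pi(J)^\dagger B_\pi(J)\preceq I$ and $\sum_JB_\pi(J)B_\pi(J)^\dagger\preceq I$. In particular $\tr\sigma_\pi\le1$.
\end{lemma}
\begin{proof}
The map $Tx=\sum_jB_jx\otimes e_j$ is a contraction, and $T^\dagger(x\otimes e_j)=B_jx$. Go through the positions $1,\dots,n$ in order. At an unmatched position or the first position of a pair, apply $T$, creating a new register. At the second position of a pair, apply $T^\dagger$ using the register created by its partner. The result is the contraction $x\mapsto\sum_JB_\pi(J)x\otimes e_J$, which proves the first inequality. The second is the first for the reversed word.
\end{proof}

\section{Estimators for linear families}\label{sec:est}

Fix $V$ and a state $\rho_0$, which we call the anchor. This section proves the following.

\begin{proposition}\label{prop:base}
There is a full-rank state $\sigma$ with $\kappa\le5m$ whose Fisher coordinates have the following property. For every known state $\nu$ and every $t\ge1$, there is a $t$-copy POVM with outcome $Y\in\R^m$ such that, on any state $\rho=\nu+\Delta_\theta$,
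\begin{equation}\label{eq:base1}
\E Y=\theta,\qquad\E|Y-\theta|^2\le C_1\Bigl(\frac{m^2}{t^2}+\frac mt\Bigr)+\frac{|\theta|^2}{16}.
\end{equation}
If $\nu=\rho_0$, then also
\begin{equation}\label{eq:base2}
\|\Cov Y\|_2\le C_1\Bigl(\frac{m^{3/2}}{t^2}+\frac{\sqrt m(1+|\theta|)}t\Bigr)+|\theta|^2.
\end{equation}
Here $C_1$ is an absolute constant. On arbitrary states $\rho$, the mean of $Y$ is linear in $\rho-\nu$ and its covariance is continuous in $\rho$.
\end{proposition}

\subsection{Choosing the coordinates}

\begin{lemma}\label{lem:design}
There is a full-rank state $\sigma$ such that $\rho_0\preceq4\sigma$, $\kappa\le5m$, and $\sigma_\pi\preceq4^{n+1}\sqrt{n!}\,\sigma$ for every $n\ge0$ and every partial matching $\pi$ of $[n]$.
\end{lemma}
\begin{proof}
Consider the compact convex set of states $\sigma\succeq I/(4d)$. On it, choose the basis $(\Delta_j)$ by Gram--Schmidt from a fixed basis of $V$, so that $Q$, $\kappa$ and each $\sigma_\pi$ are continuous in $\sigma$. Define
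\[
\omega=\frac{e^{(\ln d)Q}}{\tr e^{(\ln d)Q}},\qquad\tilde\sigma=\sum_{n\ge1}\ \sum_{\pi\text{ on }[n]}\frac{\sigma_\pi}{4^n\sqrt{n!}},\qquad\Psi(\sigma)=\frac14\Bigl(\rho_0+\omega+\tilde\sigma+(2-\tr\tilde\sigma)\frac Id\Bigr).
\]
By Lemma~\ref{lem:words}, the terms of $\tilde\sigma$ with a given $n$ have total trace at most $2^{-n}$. Hence the series converges uniformly and $\tr\tilde\sigma\le1$. So $\Psi$ is a continuous self-map of our set, and Brouwer's theorem gives a fixed point $\sigma$.

Each of $\rho_0$, $\omega$ and $\tilde\sigma$ is then at most $4\sigma$. This gives the first and third claims, the case $n=0$ being trivial. The entropy of $\omega$ is at most $\ln d$, so the Gibbs variational principle gives $\tr(\omega Q)\ge\kappa-1$. Therefore $m=\tr(\sigma Q)\ge(\kappa-1)/4$.
\end{proof}

We use this $\sigma$ in all upper bounds.

\subsection{The pointer measurement}

For $w\in\R^m$ and a state $\rho$, define
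\[
a_j(w)=\int_0^1e^{-i\tau L_w}L_je^{i\tau L_w}\,d\tau,\qquad\Gamma_\rho(w)=\bigl(\Real\tr(\rho\,a_j(w)a_k(w))\bigr)_{j,k}\succeq0.
\]

\begin{definition}[Pointer measurement]\label{def:pointer}
The parameters are a matrix $R\in\R^{k\times m}$, a real unit vector $f\in L^2(\R^k)$ with square-integrable weak gradient, and a known state $\nu$. On input $\rho^{\otimes t}$:
\begin{enumerate}
\item Prepare $\bar\nu^{\otimes t}$ and a pointer with wavefunction $f$.
\item Controlled on the pointer position $p$, apply $U(p)^{\otimes t}\otimes\bar U(p)^{\otimes t}$ to $\rho^{\otimes t}\otimes\bar\nu^{\otimes t}$, where $U(p)=\exp(iL_{R^\top p})$.
\item Measure the commuting momenta $-i\partial/\partial p_\alpha$, $\alpha\in[k]$. Output the result divided by $t$, denoted $Z\in\R^k$.
\end{enumerate}
\end{definition}

The ancillas do not depend on $\rho$, so this is a POVM on $t$ copies.

\begin{lemma}\label{lem:pointer}
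Let $p$ have density $f^2$, let $w=R^\top p$, and let $b(w)=(\tr((\rho-\nu)a_j(w)))_j$. Then $\E Z=\E\,Rb(w)$ and
\[
\Cov Z\preceq\frac1{t^2}\int\nabla f\,\nabla f^\top+\frac1t\,\E\,R\bigl(\Gamma_\rho(w)+\Gamma_\nu(w)\bigr)R^\top+\Cov(Rb(w)).
\]
\end{lemma}
\begin{proof}
By Duhamel's formula, $-iU^\dagger\partial_\alpha U$ equals the bounded Hermitian matrix $A_\alpha=\sum_jR_{\alpha j}a_j(w)$. The corresponding matrix for $\bar U$ is $-\bar A_\alpha$. Let $K_\alpha(p)$ be the sum of $A_\alpha$ over the input copies minus the sum of $\bar A_\alpha$ over the reference copies. Let $\mathcal U$ be the controlled unitary. For any vector $\Phi$ of the $2t$ systems,
\[
-i\partial_\alpha\,\mathcal U(f\otimes\Phi)=\mathcal U\,(-i\partial_\alpha f+fK_\alpha)\Phi.
\]
Take inner products and average $\Phi$ over a decomposition of $\rho^{\otimes t}\otimes\bar\nu^{\otimes t}$, writing $\langle\cdot\rangle$ for expectation in this state. We have $\int f\partial_\alpha f=0$. The cross terms in the second moment are purely imaginary, because $f$ and $\langle K_\alpha\rangle$ are real. Hence
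\[
t\,\E Z_\alpha=\int f^2\langle K_\alpha\rangle,\qquad t^2\,\E Z_\alpha Z_\beta=\int\partial_\alpha f\,\partial_\beta f+\int f^2\Real\langle K_\alpha K_\beta\rangle.
\]
The state is a product, so $\langle K_\alpha\rangle=t(Rb)_\alpha$, and $(\Real\langle K_\alpha K_\beta\rangle)_{\alpha,\beta}$ equals $t^2(Rb)(Rb)^\top$ plus $t$ times the sum of the real covariance matrices of $(A_\alpha)$ in $\rho$ and in $\nu$. These covariance matrices are at most $R\Gamma_\rho R^\top$ and $R\Gamma_\nu R^\top$.
\end{proof}

\subsection{Moment bounds}

Write $b_\theta(w)=(\tr(\Delta_\theta a_j(w)))_j$.

\begin{lemma}\label{lem:moments}
There is an absolute constant $C_0$ such that the following holds. Let $w\sim N(0,s^2I_m)$, where $s\ge0$ and $\lambda=s\sqrt\kappa\le1$.
\begin{enumerate}
\item[(i)] $\tr\Gamma_\rho(w)\le\kappa$ for every state $\rho$ and every value of $w$.
\item[(ii)] $\E|b_\theta(w)-\theta|^2\le C_0\lambda^2|\theta|^2$ for every $\theta\in\R^m$.
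\item[(iii)] $\E\|\Gamma_\rho(w)\|_2^2\le C_0m(1+|\theta|)^2$ for every state $\rho=\rho_0+\Delta_\theta$.
\end{enumerate}
\end{lemma}

Fix an absolute constant $\lambda_0\in(0,1]$ with $C_0\lambda_0^2\le10^{-4}$. We deduce the proposition first.

\begin{proof}[Proof of Proposition~\ref{prop:base}]
In Definition~\ref{def:pointer}, take $R=I_m$ and let $f$ be the square root of the density of $N(0,s^2I_m)$, with $s=\lambda_0/\sqrt\kappa$. Then $\int\nabla f\nabla f^\top=\kappa I_m/(4\lambda_0^2)$. Define a matrix $M$ by $M\theta=\E b_\theta(w)$. Part (ii) gives $\|M-I\|_\infty\le10^{-2}$, so $\|M^{-1}\|_\infty\le2$. Output $Y=M^{-1}Z$, which has mean $\theta$.

The trace and the $2$-norm are monotone on positive semidefinite matrices, and passing from $Z$ to $Y$ multiplies each by at most $4$. The three matrices in Lemma~\ref{lem:pointer} have traces $\bigo(m^2/t^2)$, $\bigo(m/t)$ and at most $10^{-4}|\theta|^2$, by (i) and (ii). This proves \eqref{eq:base1}. When $\nu=\rho_0$, their $2$-norms are $\bigo(m^{3/2}/t^2)$, $\bigo(\sqrt m(1+|\theta|)/t)$ and at most $10^{-4}|\theta|^2$, by (iii) and (ii). This proves \eqref{eq:base2}. For arbitrary $\rho$, Lemma~\ref{lem:pointer} shows that the mean is linear in $\rho-\nu$ and that the second moments are finite. The second moments are linear in $\rho^{\otimes t}$, hence continuous.
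\end{proof}

Lemma~\ref{lem:moments} rests on a version of Bessel's inequality that survives the random rotation. Its content is the exponent $r-1$, where Cauchy--Schwarz would give $r$.

\begin{lemma}\label{lem:key}
Let $w$ and $\lambda\le1$ be as above, let $r\in\{1,2\}$, and let $\tau_0,\dots,\tau_r$ be real with $\sum_i|\tau_i|\le2$. For $J=(j_1,\dots,j_r)\in[m]^r$, put
\[
X_J(w)=e^{i\tau_rL_w}L_{j_r}\cdots e^{i\tau_1L_w}L_{j_1}e^{i\tau_0L_w}.
\]
Then for every matrix $\phi$,
\[
\sum_J|\langle\phi,X_J(0)\psi\rangle|^2=\bigo(\kappa^{r-1})\|\phi\|_2^2,\qquad\E\sum_J|\langle\phi,(X_J(w)-X_J(0))\psi\rangle|^2=\bigo(\lambda^2\kappa^{r-1})\|\phi\|_2^2.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one matching.} Let $\pi$ be a partial matching whose first unmatched position is $\ell+1$. We claim that
\begin{equation}\label{eq:onematching}
\sum_K|\langle\phi,B_\pi(K)\psi\rangle|^2\le\frac{8\cdot4^\ell\sqrt{\ell!}}\kappa\,\|\phi\|_2^2.
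\end{equation}
Let $\pi_1$ and $\pi_2$ be the restrictions of $\pi$ to the positions before and after $\ell+1$. Write $K=(j,K')$, where $j$ is the index at position $\ell+1$. Let $e$ range over assignments to the pairs that straddle that position. Then
\[
\langle\phi,B_\pi(j,K')\psi\rangle=\kappa^{-1/2}\sum_e\bigl\langle B_{\pi_2}(e,K')^\dagger\phi,\ L_jB_{\pi_1}(e)\psi\bigr\rangle.
\]
The matrices $\xi_e=B_{\pi_1}(e)\psi$ satisfy $\sum_e\xi_e\xi_e^\dagger=\sigma_{\pi_1}\preceq4^{\ell+1}\sqrt{\ell!}\,\sigma$ by Lemma~\ref{lem:design}. Sum the squares over $j$ using Fact~\ref{fact:bessel}. Then sum over $K'$ using $\sum_{e,K'}\|B_{\pi_2}(e,K')^\dagger\phi\|_2^2\le\|\phi\|_2^2$, which is Lemma~\ref{lem:words}. This proves \eqref{eq:onematching}.

\emph{Step 2: one monomial.} Let $W_J=L_w^{n_r}L_{j_r}\cdots L_{j_1}L_w^{n_0}$ and $n=\sum_in_i$. Write $L_w=\lambda\sum_jg_jB_j$ with $g$ standard Gaussian. By Wick's formula, $\E\sum_J|\langle\phi,W_J\psi\rangle|^2$ is $\lambda^{2n}\kappa^r$ times a sum over the $(2n-1)!!\le2^nn!$ pairings of the Gaussian letters in $\langle\phi,W_J\psi\rangle$ and its conjugate.

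Fix a pairing. Let $K$ consist of $J$ and the indices of the pairs that join the two factors. The corresponding term is $\sum_Kx_K\bar y_K$. Up to the order of the indices in $K$, each of $x_K$ and $y_K$ has the form $\langle\phi,B_\pi(K)\psi\rangle$ for a partial matching $\pi$ of $[n+r]$. Position $n_0+1$ is unmatched in both, so \eqref{eq:onematching} applies with $\ell\le n$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:monomial}
\E\sum_J|\langle\phi,W_J\psi\rangle|^2\le8\,(8\lambda^2)^n(n!)^{3/2}\kappa^{r-1}\|\phi\|_2^2.
\end{equation}

\emph{Step 3: summing the series.} The case $n=0$ of \eqref{eq:monomial} is the first claim. For the second, expand the exponentials. The coefficients of the monomials of degree $n$ have total absolute value at most $2^n/n!$. By Minkowski's inequality, the square root of the quantity to be bounded is at most
\[
\sqrt8\,\kappa^{(r-1)/2}\|\phi\|_2\sum_{n\ge1}\frac{(4\sqrt2\lambda)^n}{(n!)^{1/4}}=\bigo(\lambda)\,\kappa^{(r-1)/2}\|\phi\|_2.\qedhere
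\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Operator convexity of the square gives $\sum_ja_j(w)^2\preceq\int_0^1e^{-i\tau L_w}Qe^{i\tau L_w}d\tau\preceq\kappa I$, which proves (i).

By \eqref{eq:coords}, the $j$th entry of $b_\theta(w)-\theta$ is $\Real\langle L_\theta\psi,(a_j(w)-L_j)\psi\rangle$. Apply Lemma~\ref{lem:key} with $r=1$ and $\phi=L_\theta\psi$, and average over $\tau$ using Jensen's inequality. This proves (ii).

For (iii), put $\phi=\rho_0\sigma^{-1/2}+L_\theta\psi$. Then $\tr(\rho X)=\Real\langle\phi,X\psi\rangle$ for Hermitian $X$. Since $\rho_0\preceq4\sigma$, we have $\tr(\rho_0\sigma^{-1}\rho_0)\le4$, and so $\|\phi\|_2\le2+|\theta|$. Take $X=(a_ja_k+a_ka_j)/2$, and note that $a_ja_k$ is the average of $e^{-i\tau L_w}L_je^{i(\tau-\tau')L_w}L_ke^{i\tau'L_w}$ over $\tau,\tau'\in[0,1]$. Lemma~\ref{lem:key} with $r=2$ gives $\E\|\Gamma_\rho(w)\|_2^2=\bigo(\kappa)\|\phi\|_2^2$.
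\end{proof}

\section{State certification upper bounds}\label{sec:cert}

Take $V=\operatorname{span}(\F-\F)$ and use the hypothesis $\rho_0$ as the anchor. Write $\rho=\rho_0+\Delta_\theta$. By \eqref{eq:coords}, it is enough to distinguish $\theta=0$ from $|\theta|\ge\eps$.

\begin{proposition}\label{prop:testers}
The two cases can be distinguished by $t$-copy measurements using
\begin{enumerate}
\item[(a)] $\bigo(m^{3/2}/(t\eps^2)+t)$ copies with fixed measurements, if $1\le t\le m$;
\item[(b)] $\bigo(m/(\sqrt t\,\eps^2)+t)$ copies with shared randomness, if $1\le t\le m$;
\item[(c)] $\bigo(\sqrt m/\eps^2+m/(t\eps^4)+t)$ copies with fixed measurements, if $t\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cert}]
If $t>2\sqrt m/\eps^2$, use (c) with batch size $\lceil2\sqrt m/\eps^2\rceil$, at a cost of $\bigo(\sqrt m/\eps^2)$ copies. Otherwise the additive terms $t$ are $\bigo(\sqrt m/\eps^2)$. Run (a) or (b) with batch size $\min\{t,m\}$, or run (c) if it is available and cheaper.
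\end{proof}

\subsection{Fixed measurements}

\begin{lemma}\label{lem:meantest}
Let $Y'$ and $Y''$ be independent averages of $n$ samples each from a distribution with mean $\mu$ and covariance $\Sigma$. Suppose $n\ge200\|\Sigma\|_2/\max\{\eps,|\mu|\}^2$. Then comparing $Y'\cdot Y''$ with $\eps^2/2$ distinguishes $\mu=0$ from $|\mu|\ge\eps$ with error probability at most $0.1$.
\end{lemma}
\begin{proof}
The statistic has mean $|\mu|^2$ and variance $2\mu^\top\Sigma\mu/n+\|\Sigma\|_2^2/n^2\le\frac3{200}\max\{\eps,|\mu|\}^4$. Apply Chebyshev's inequality.
\end{proof}

We will also use the inequality
\begin{equation}\label{eq:ratio}
1+|\theta|\le2\max\{\eps,|\theta|\}^2/\eps^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:testers}(a)]
Use Proposition~\ref{prop:base} with $\nu=\rho_0$. For $t\le m$ it gives $\|\Cov Y\|_2=\bigo(m^{3/2}t^{-2}(1+|\theta|)+|\theta|^2)$. By \eqref{eq:ratio} and Lemma~\ref{lem:meantest}, $\bigo(m^{3/2}/(t^2\eps^2)+1)$ batches suffice.
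\end{proof}

\subsection{Shared randomness}

With a common seed, all batches can concentrate on the same $\bigo(t)$ random directions.

\begin{proof}[Proof of Proposition~\ref{prop:testers}(b)]
Let $k=1000t$, and let the seed be a matrix $R\in\R^{k\times m}$ of independent standard Gaussians. Use Definition~\ref{def:pointer} with $\nu=\rho_0$ and
\[
f(p)=\prod_{\alpha=1}^kh^{-1/2}\cos\Bigl(\frac{\pi p_\alpha}{2h}\Bigr)\mathbf 1[|p_\alpha|\le h],\qquad h=\frac{\lambda_0}{\sqrt{k\kappa}}.
\]
Then $\int\nabla f\nabla f^\top=\pi^2I_k/(4h^2)$, so the first matrix in Lemma~\ref{lem:pointer} has $2$-norm $\bigo(m/\sqrt t)$.

We average the other terms over both $R$ and $p$. Condition on $p\ne0$ and use an orthonormal basis of $\R^k$ that starts with $p/|p|$. In this basis, let $g$ be the first row of $R$ and let $R'$ consist of the other rows. Then $w=|p|g$ is independent of $R'$. Since $|p|\sqrt\kappa\le\lambda_0$, Lemma~\ref{lem:moments} applies to $w$. Moreover $L_g$ commutes with $L_w$, so $\sum_jg_ja_j(w)=L_g$. Therefore
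\[
g\cdot b_\theta(w)=g\cdot\theta,\qquad g^\top\Gamma_\rho(w)g=\tr(\rho L_g^2).
\]
Let $\mu_R=\E[Z\mid R]$. The first identity and Lemma~\ref{lem:moments}(ii) give
\begin{equation}\label{eq:sharedbias}
\E_R\Bigl[|\mu_R-R\theta|^2+\tr\Cov_p(Rb_\theta(w))\Bigr]=\E|R'(b_\theta(w)-\theta)|^2\le10^{-4}k|\theta|^2.
\end{equation}
For a positive semidefinite matrix $\Gamma$ independent of $R'$, we have
\begin{gather*}
\|R\Gamma R^\top\|_2=\|\Gamma^{1/2}R^\top R\,\Gamma^{1/2}\|_2\le g^\top\Gamma g+\|R'\Gamma R'^\top\|_2,\\
\E_{R'}\|R'\Gamma R'^\top\|_2^2\le k(\tr\Gamma)^2+k^2\|\Gamma\|_2^2.
\end{gather*}
Together with $\E\tr(\rho L_g^2)\le\kappa$ and Lemma~\ref{lem:moments}(i) and (iii), this yields
\[
\E\|R\,\Gamma_\rho(w)R^\top\|_2=\bigo\bigl(\sqrt k\,m+k\sqrt m(1+|\theta|)\bigr).
\]
The same bound holds for $\rho_0$. Since $t\le m$, Lemma~\ref{lem:pointer} now gives
\[
\E_R\|\Cov(Z\mid R)\|_2=\bigo\bigl(mt^{-1/2}(1+|\theta|)+t|\theta|^2\bigr).
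\]

Put $Y=2Z/\sqrt k$. If $\theta=0$, its mean is zero for every $R$. In general, Chebyshev's inequality gives $|R\theta|\ge\frac34\sqrt k|\theta|$ except with probability $0.02$. By \eqref{eq:sharedbias}, $|\mu_R-R\theta|\le\frac14\sqrt k|\theta|$ except with probability $0.01$. Applying Markov's inequality to the covariance, we find that with probability at least $0.9$ over $R$,
\[
|\E[Y\mid R]|\ge|\theta|,\qquad\|\Cov(Y\mid R)\|_2=\bigo\bigl(mt^{-3/2}(1+|\theta|)+|\theta|^2\bigr).
\]
Given $R$, the batches are independent. By \eqref{eq:ratio} and Lemma~\ref{lem:meantest}, $\bigo(m/(t^{3/2}\eps^2)+1)$ of them give error probability at most $0.2$.
\end{proof}

\subsection{A generalized swap test}

\begin{proof}[Proof of Proposition~\ref{prop:testers}(c)]
Let $S=\sum_j(L_j-\tr(\rho_0L_j)I)^{\otimes2}$. On each batch, measure the average $O$ of $S$ over all pairs of copies. For the analysis put $A_j=L_j-\tr(\rho L_j)I$, so that $L_j-\tr(\rho_0L_j)I=A_j+\theta_jI$. With superscripts denoting copies,
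\[
O=|\theta|^2I+\frac2t\sum_\ell\sum_j\theta_jA_j^{(\ell)}+\binom t2^{-1}\sum_{\ell<\ell'}\sum_jA_j^{(\ell)}A_j^{(\ell')}.
\]
The $A_j$ have mean zero, so $O$ has mean $|\theta|^2$ and terms supported on different sets of copies are uncorrelated. The Hermitian matrix $G=(\tr(\rho A_jA_k))_{j,k}$ satisfies $0\preceq G\preceq G+\bar G\preceq2\Gamma_\rho(0)$. Hence $\|G\|_2=\bigo(\sqrt m(1+|\theta|))$ by Lemma~\ref{lem:moments}(iii) with $s=0$. The variance of $O$ is at most
\[
\frac4t|\theta|^2\|G\|_2+\binom t2^{-1}\|G\|_2^2.
\]
By \eqref{eq:ratio}, the average over $N/t$ batches has variance
\[
\bigo\Bigl(\frac{\sqrt m}{N\eps^2}+\frac m{Nt\eps^4}\Bigr)\max\{\eps,|\theta|\}^4.
\]
Compare this average with $\eps^2/2$ and apply Chebyshev's inequality.
\end{proof}

\section{Learning upper bounds and curved families}\label{sec:learn}

\subsection{Learning a linear family}

Enlarge $\F$ to the set of all states in its affine hull, which is compact and convex. Take $V=\operatorname{span}(\F-\F)$, pick any anchor $\rho_0\in\F$, and define $\|\Delta_\theta\|_\star=|\theta|$. This norm dominates the trace norm by \eqref{eq:coords}.

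\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Suppose first that $t\le m$, and let $K=\lfloor\log_2(t+1)\rfloor$. Start from $\nu_0=\rho_0$. For $k=0,\dots,K-1$, apply Proposition~\ref{prop:base} to $2^k$ fresh copies with reference $\nu_k$, obtaining $Y_k$. Put $\hat\rho_{k+1}=\nu_k+\Delta_{Y_k}$, and let $\nu_{k+1}$ be the nearest point of $\F$ to $\hat\rho_{k+1}$ in $\|\cdot\|_\star$. Output $\hat\rho_K$. This procedure uses $2^K-1\le t$ copies, so it is a single $t$-copy POVM. It is unbiased because its last step is unbiased given the earlier ones.

Let $\hat\rho_0=\rho_0$ and $e_k=\E\|\hat\rho_k-\rho\|_\star^2$. Every state $\omega$ satisfies $\sum_j\tr(\omega L_j)^2\le\kappa$, so $e_0\le4\kappa\le20m$. Projection onto $\F$ does not increase the distance to $\rho$. Since $2^k\le m$, \eqref{eq:base1} gives
\[
e_{k+1}\le2C_1m^24^{-k}+e_k/16.
\]
By induction, $e_k\le\max\{20,11C_1\}\,m^24^{-k}$. As $2^K>t/2$, we obtain $e_K=\bigo(m^2/t^2)$.

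For $t>m$, average $\lfloor t/m\rfloor$ independent runs with $m$ copies each.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:learn}]
We may assume $t\le m$. Average $n$ independent outputs of Theorem~\ref{thm:unbiased} and project onto $\F$. The expected squared error in trace norm is $\bigo(m^2/(nt^2))$. By Markov's inequality, $n=\bigo(m^2/(t^2\eps^2))$ batches suffice.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}

For $x\in K$, apply Proposition~\ref{prop:base} with $t=m$, with $V$ the range of the derivative of $\rho(\cdot)$ at $x$, and with anchor and reference $\rho(x)$. On the state $\rho(y)$ the outcome has mean $G_x(y)=\Lambda(\rho(y)-\rho(x))$, where $\Lambda$ is linear and $\Lambda(\Delta_\theta)=\theta$.

As $y,y'\to x$, we have $\rho(y)-\rho(y')=\Delta_\theta+o(|\theta|)$, where $\Delta_\theta$ is the derivative at $x$ applied to $y-y'$. By \eqref{eq:coords} and continuity of the covariance, there is therefore a closed ball $B_x$ around $x$ such that, for $y,y'\in B_x$,
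\[
\|\rho(y)-\rho(y')\|_1\le2|G_x(y)-G_x(y')|,\qquad\tr\Cov_yY\le3C_1,\qquad\|\Cov_yY\|_2\le3C_1/\sqrt m.
\]
The map $\rho(\cdot)$ is a homeomorphism on $K$. So fixed single-copy tomography locates the true parameter $y$ to any prescribed accuracy with probability $0.99$, at a cost independent of $\eps$.

To certify $\rho(x)$, use such a preliminary stage to reject when $y\notin B_x$ while accepting when $y=x$. Also run the test of Lemma~\ref{lem:meantest} with $\eps/2$ in place of $\eps$, which needs $\bigo(1/(\sqrt m\eps^2)+1)$ batches. Accept only if both tests accept.

To learn, cover $K$ by the interiors of finitely many balls $B_x$, and use the preliminary stage to select one that contains $y$. Average $\bigo(1/\eps^2)$ outcomes of the corresponding POVM, obtaining $Y'$. Output $\rho(\hat y)$, where $\hat y\in B_x\cap K$ minimizes $|G_x(\hat y)-Y'|$. The error is at most $4|Y'-G_x(y)|$, which is at most $\eps$ with probability $0.9$.

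In both cases the costs that do not depend on $\eps$ are absorbed once $\eps$ is small enough.\qed

\section{Lower bounds}\label{sec:lower}

Let $\gamma_1,\dots,\gamma_m$ be pairwise anticommuting traceless Hermitian unitaries in dimension $d=2^{\lceil m/2\rceil}$, and let $\gamma_\theta=\sum_j\theta_j\gamma_j$, so that $\gamma_\theta^2=|\theta|^2I$. The hard family is
\[
\rho_\theta=(I+\gamma_\theta)/d,\qquad|\theta|\le1.
\]
It has linear dimension $m$, and $\|\rho_\theta-\rho_{\theta'}\|_1=|\theta-\theta'|$. The hypothesis is $\rho_0=I/d$.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/800$ and $t_*=\min\{t,m\}$. For this family, a protocol with $t$-copy measurements needs
\begin{enumerate}
\item[(a)] $N=\Omega(m^2/(t_*\eps^2))$ copies to learn, even adaptively;
\item[(b)] $N=\Omega(\min\{m/(\sqrt{t_*}\,\eps^2),\,m/(t\eps^4)\})$ copies to certify, even adaptively;
\item[(c)] $N=\Omega(\min\{m^{3/2}/(t\eps^2),\,m/(t\eps^4)\})$ copies to certify with fixed measurements. The second term is absent if $t=1$.
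\end{enumerate}
\end{theorem}

Any tester that uses $N$ copies is a protocol with $t=N$, so (b) also gives $N=\Omega(\sqrt m/\eps^2)$ for unrestricted measurements. Theorem~\ref{thm:lower} therefore implies all the lower bounds in Theorems~\ref{thm:cert} and~\ref{thm:learn}.

\subsection{The prior and an information bound}

For any POVM $\{M_x\}$, Hermitian $X$ and positive definite $\omega$, Cauchy--Schwarz gives $\tr(M_xX)^2\le\tr(M_x\omega)\tr(M_xX\omega^{-1}X)$. Hence
\begin{equation}\label{eq:cs}
\sum_x\frac{\tr(M_xX)^2}{\tr(M_x\omega)}\le\tr(X\omega^{-1}X).
\end{equation}

\begin{lemma}\label{lem:fisher}
For $|\theta|\le1/2$, the Fisher information matrix $F$ of any POVM on $k$ copies satisfies $\tr F\le\min\{4k^2,2km\}$.
\end{lemma}
\begin{proof}
We have $\rho_\theta\succeq I/(2d)$. For a unit vector $u$ it follows that $\pm\partial_u\rho_\theta\preceq2\rho_\theta$, and so $\pm\partial_u(\rho_\theta^{\otimes k})\preceq2k\rho_\theta^{\otimes k}$. Thus the gradient of the log-likelihood of every outcome has length at most $2k$, and $\tr F\le4k^2$. Next apply \eqref{eq:cs} with $X=\partial_u(\rho_\theta^{\otimes k})$ and $\omega=\rho_\theta^{\otimes k}$. The cross terms vanish because $\tr\gamma_u=0$, leaving $u^\top Fu\le k\tr(\gamma_u\rho_\theta^{-1}\gamma_u)/d^2\le2k$.
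\end{proof}

Let $v=(200\eps)^2/m$. The prior $\Pi$ is $N(0,vI_m)$ conditioned on the event $|\theta|^2\le4vm$. This event has probability at least $3/4$ and implies $|\theta|\le1/2$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so every ball of radius $2\eps$ has prior mass at most
\begin{equation}\label{eq:smallball}
\tfrac43(\sqrt e/100)^m\le40^{-m}.
\end{equation}
A Gaussian conditioned on a convex set retains its log-Sobolev inequality \cite{Caf00,BGL14}. Since $\Pi$ is centered, that inequality and Herbst's argument give
\begin{equation}\label{eq:lsi}
\operatorname{Ent}_\Pi(h)\le\frac v2\,\E_\Pi\frac{|\nabla h|^2}h,\qquad\E_\Pi e^{u\cdot\theta}\le e^{v|u|^2/2},
\end{equation}
for smooth $h>0$ and $u\in\R^m$. Here $\operatorname{Ent}(h)=\E[h\ln h]-\E h\ln\E h$.

Let $P_\theta$ be the law of the transcript on $\rho_\theta$, including the random seed, and let $P=\E_\Pi P_\theta$. Let $\mathcal I$ be the mutual information between $\theta\sim\Pi$ and the transcript. Following \cite{ALPC19,KLMR26}, write $\mathcal I=\sum_y\operatorname{Ent}_\Pi(P_\theta(y))$ and apply \eqref{eq:lsi}. This bounds $\mathcal I$ by $v/2$ times the average trace of the Fisher information of the transcript. Fisher information adds over adaptive rounds, because the conditional scores are martingale differences. So Lemma~\ref{lem:fisher} gives
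\begin{equation}\label{eq:info}
\mathcal I\le2vNt_*.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For each output, the values of $\theta$ on which it is correct lie in a ball of radius $2\eps$. Success thus has probability at least $2/3$ under the joint law of $\theta$ and the transcript, and at most $40^{-m}$ under the product of the marginals. By data processing, $\mathcal I\ge\frac23m\ln40-\ln2\ge m$. Compare with \eqref{eq:info}.
\end{proof}

For a successful tester, \eqref{eq:smallball} implies
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(P,P_0)\ge\tfrac13-\tfrac1{40}>0.3.
\end{equation}

\subsection{Adaptive measurements}

A round can make little progress while the posterior density is bounded.

\begin{lemma}\label{lem:round}
Let $\theta$ have density $h\le e^D$ with respect to $N(0,vI_m)$, supported on $|\theta|^2\le4vm$. For any POVM on $k$ copies, the relative entropy of its outcome law on $\E\rho_\theta^{\otimes k}$ with respect to its outcome law on $\rho_0^{\otimes k}$ is at most $4k^2v^2m+2kvD$.
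\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Pad the protocol with empty rounds so that it has $N$ rounds. Let $H_i$ be the history after round $i$, with $H_0$ the seed. Let $Z_i=\ln(P_\theta(H_i)/P(H_i))$, the logarithm of the posterior density at $\theta$ with respect to $\Pi$. Under the joint law, $(Z_i)$ is a submartingale for the filtration generated by $(\theta,H_i)$, since each conditional increment is a relative entropy. Also $\E Z_N=\mathcal I$ and $\E Z_N^-\le\E e^{-Z_N}\le1$. Put $D=100(\mathcal I+1)$, and let $\mathcal G_i$ be the event that $\max_{j\le i}Z_j\le D$. Doob's inequality gives $\Pr[\mathcal G_N]\ge0.99$.

Call a history \emph{stopped} from the first $i$ at which $\Pr[\mathcal G_i\mid H_i]<1/2$. Given that this happens, $\mathcal G_N$ fails with probability at least $1/2$. So stopping has probability at most $0.02$.

Define another law $P'$ on transcripts, with the same seed and the same rule for choosing measurements. At an unstopped history $H_i$, draw the next outcome from its conditional law given $H_i$ and $\mathcal G_i$. At a stopped history, draw it as under $P_0$. For a transcript $y$ that is never stopped, we have $\Pr[H_N=y,\ \mathcal G_N]\le P'(y)$. Indeed, the chain rule writes the left side as $P'(y)$ times the product of the probabilities $\Pr[\mathcal G_i\mid H_i,\mathcal G_{i-1}]$. Hence $d_{\mathrm{TV}}(P,P')\le0.03$. By \eqref{eq:tv} and Pinsker's inequality, $\mathrm{KL}(P'\|P_0)\ge0.1$.

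At an unstopped history, the law of $\theta$ given $H_i$ and $\mathcal G_i$ has density at most $\frac43\cdot2e^D\le e^{D+1}$ with respect to $N(0,vI_m)$. The batch sizes satisfy $\sum_ik_i\le N$ and $\sum_ik_i^2\le Nt$ on every history. The chain rule for relative entropy, Lemma~\ref{lem:round} and \eqref{eq:info} give
\[
0.1\le\mathrm{KL}(P'\|P_0)\le4Ntv^2m+2Nv(D+1)=\bigo(Ntv^2m+N^2v^2t_*+Nv).
\]
So either $N=\Omega(1/(tv^2m))$ or $N=\Omega(1/(v\sqrt{t_*}))$. Substituting $v=\Theta(\eps^2/m)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\theta'$ be an independent copy of $\theta$. By \eqref{eq:cs}, the $\chi^2$-divergence between the outcome laws satisfies
\[
1+\chi^2\le d^k\tr\bigl((\E\rho_\theta^{\otimes k})^2\bigr)=\E(1+\theta\cdot\theta')^k\le\E e^{a\,g\cdot g'},
\]
where $a=kv$, $g=\theta/\sqrt v$ and $g'=\theta'/\sqrt v$. Choose $\beta\in[0,1)$ with $a=\beta/(1-\beta^2)$, so that $\beta\le a$. The density of a $\beta$-correlated pair of standard Gaussian vectors, relative to an independent pair, is
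\[
\mathcal M(g,g')=(1-\beta^2)^{-m/2}\exp\bigl(a\,g\cdot g'-\tfrac12a\beta(|g|^2+|g'|^2)\bigr).
\]
Since $|g|^2,|g'|^2\le4m$, we have $e^{a\,g\cdot g'}\le e^{4a^2m}\mathcal M(g,g')$. View $h$ as a function of $g$. Nelson's hypercontractive inequality \cite{Nel73} states that $\iint h(g)h(g')\mathcal M(g,g')\le\|h\|_{L^{1+\beta}}^2$, with all integrals taken in standard Gaussian measure. Finally, $\int h^{1+\beta}\le e^{\beta D}$. Thus $1+\chi^2\le e^{4a^2m+2aD}$, and relative entropy is at most $\ln(1+\chi^2)$.
\end{proof}

\subsection{Fixed measurements}

Suppose the POVMs are fixed and act on $k_1,k_2,\ldots\le t$ copies. Let $F_i$ be their Fisher information matrices at $\theta=0$, and let $F=\sum_iF_i$.

\begin{lemma}\label{lem:ingster}
If \eqref{eq:tv} holds, then $v\|F\|_2=\Omega(1)$ or $Ntv^2m=\Omega(1)$. For $t=1$ the first alternative holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
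As in \cite{LA24,WC26}, we choose the perturbation directions after the measurements. Restrict $\theta$ to the span of the $m'=\lceil m/2\rceil$ lowest eigenvectors of $F$. Orthonormal directions give anticommuting unitaries, so this is a family of the same kind with $m'$ in place of $m$, and the tester also succeeds on it. By Lemma~\ref{lem:fisher}, $\tr F\le4Nt$. The restricted matrix therefore has eigenvalues at most $8Nt/m$ and $2$-norm at most $8Nt/\sqrt m$. Apply Lemma~\ref{lem:ingster} in dimension $m'$, where again $v=\Theta(\eps^2/m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ingster}]
Write the likelihood ratio of the $i$th outcome as $1+\ell_{i,\theta}+h_{i,\theta}$, where $\ell_{i,\theta}$ is linear in $\theta$ and $h_{i,\theta}$ collects the higher degrees. Both have mean zero under $P_0$. With inner products in $L^2(P_0)$ and independent $\theta,\theta'\sim\Pi$, the second moment identity \cite{IS03} reads
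\[
1+\chi^2(P\|P_0)=\E\prod_i\bigl(1+\langle\ell_{i,\theta}+h_{i,\theta},\,\ell_{i,\theta'}+h_{i,\theta'}\rangle\bigr).
\]
For kernels in $(\theta,\theta')$, write $A\preceq A'$ if $A'-A$ is positive semidefinite. By the Schur product theorem, products of positive semidefinite kernels respect this order. So does expectation under $\Pi\otimes\Pi$.

Put $x=\theta\cdot\theta'$. Applying \eqref{eq:cs} to real linear combinations of the higher-degree parts of the matrices $\rho_\theta^{\otimes k_i}$ gives
\[
\langle h_{i,\theta},h_{i,\theta'}\rangle\preceq q_i(x):=\sum_{j\ge2}\binom{k_i}jx^j.
\]
Also $\langle\ell_{i,\theta},\ell_{i,\theta'}\rangle=\theta^\top F_i\theta'$. After adding the positive semidefinite kernel of $\ell_{i,\theta}-h_{i,\theta}$, we see that the $i$th factor is dominated by
\[
1+2\theta^\top F_i\theta'+2q_i(x)\preceq e^{2\theta^\top F_i\theta'}(1+2q_i(x)).
\]
With $y=k_i|x|$, we have the pointwise bound $|1+2q_i(x)|\le1+2(e^y-1-y)\le e^{2y^2}$. By Cauchy--Schwarz,
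\begin{equation}\label{eq:twofactors}
1+\chi^2(P\|P_0)\le\bigl(\E e^{4\theta^\top F\theta'}\bigr)^{1/2}\bigl(\E e^{4Ntx^2}\bigr)^{1/2}.
\end{equation}
When $t=1$ all $q_i$ vanish, and the second factor can be omitted.

Let $g$ be a standard Gaussian vector. Using the subgaussian bound in \eqref{eq:lsi} twice,
\[
\E e^{4\theta^\top F\theta'}\le\E e^{8v|F\theta'|^2}=\E e^{4\sqrt v\,g^\top F\theta'}\le\E e^{8v^2|Fg|^2}\le e^{16v^2\|F\|_2^2},
\]
provided $32v^2\|F\|_2^2\le1$. Since $|\theta'|^2\le4vm$, the variable $x$ is subgaussian with variance proxy $4v^2m$, and so $\E e^{x^2/(16v^2m)}\le\sqrt2$. By Jensen's inequality, $\E e^{4Ntx^2}\le2^{32Ntv^2m}$, provided $64Ntv^2m\le1$.

If $v\|F\|_2$ and $Ntv^2m$ are both below a small absolute constant, \eqref{eq:twofactors} gives $\chi^2(P\|P_0)<0.36$. This contradicts \eqref{eq:tv}, because $\chi^2\ge4d_{\mathrm{TV}}^2$.
\end{proof}

\end{document}
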